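# Sharp Consistency of Non-Local Quadratic Approximants from $n+1$ Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Müller's non-local quasi-Newton method fits a quadratic to gradients sampled at a large scale $\sigma$. For a quadratic on $\mathbb R^n$ plus a disturbance with gradient bounded by $M$, Müller proved that, given infinitely many samples, each fixed wrong Hessian is rejected for large $\sigma$. This work determines the error, up to universal constants, for every number $k\ge n+1$ of Gaussian samples. With $\Lambda=\log\frac{k}{k-n}$, the sampling error is $M\sqrt\Lambda/\sigma$ for the Hessian and $M\sqrt{(1+\Lambda)/k}$ for the linear term, and no estimator using the same data does better. In particular, $n+1$ gradients recover the Hessian within a factor of order $\sqrt{\log n}$ of the infinite-sample guarantee. For general sampling measures and infinitely many samples, the entire quadratic is recovered under all bounded disturbances if and only if the measure is absolutely continuous.

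## 1 Introduction

This work concerns the minimization of $f=r+g:\mathbb R^n\to\mathbb R$, where $r$ is an unknown quadratic and $g$ is a continuously differentiable disturbance that may create many local minima. Müller [11] proposed to obtain search directions for such functions as follows.

> **Algorithm 1** (one step of the method of [11], without linesearch)
>
> **Input:** a point $x_0$, a scale $\sigma>0$, a sample size $k$.
>
> 1. Sample independent $z_1,\dots,z_k\sim\mathcal N(0,I_n)$.
> 2. Compute $(\hat H,\hat b)\in\arg\min_{A=A^T,\;e\in\mathbb R^n}\sum_{j=1}^k\|\sigma Az_j+e-\nabla f(x_0+\sigma z_j)\|^2$.
> 3. If $\hat H$ is positive definite, return $x_1:=x_0-\hat H^{-1}\hat b$.

The consistency theorem [11, Theorem 2.2] replaces the sum in line 2 by an integral against a general sampling measure and assumes $\|\nabla g\|\le M$. It states that a fixed quadratic whose Hessian differs from $H:=\nabla^2r$, in a way visible to the measure, is not a minimizer for large $\sigma$. It gives no rate and does not cover finite $k$. It also does not cover the linear term $b:=\nabla r(x_0)$, which the step needs.

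The main result here is that, for every $k\ge n+1$ and with probability $0.99$,
$$\|\hat H-H\|_F\le C\,\frac M\sigma\sqrt{1+\Lambda},\qquad \|\hat b-b_\sigma\|\le CM\sqrt{\frac{1+\Lambda}{k}},\qquad \Lambda:=\log\frac k{k-n}.$$
The constant $C$ is universal, and $b_\sigma$ is the infinite-sample linear term, which is within $\sup|g|/\sigma$ of $b$. With $k\le n$ gradients, $H$ is not determined even when $g=0$.

The difficult range is $k$ close to $n$. There the sample is nearly degenerate, and the errors $\nabla g(x_0+\sigma z_j)$ are deterministic functions of that same sample, so they could align with its degenerate directions. At $k=n+1$ the direct estimate gives only $nM/\sigma$ (Section 3). The correct order turns out to be $\sqrt{\log n}\,M/\sigma$.

**Related Work.** The closest result is [11, Theorem 2.2], of which I know no later improvement. Line 2 is a symmetric Procrustes problem [7], whose normal equations appear in [11, Theorem 2.1]. General bounds for misspecified regression with random design give the squared-error rate $n/k$ once $k$ is sufficiently large compared with $n$ [8, 10, 12]. That regime of the present result is therefore expected. Near $k=n$, unconstrained regression has risk at least of order $n/(k-n)$, even for independent noise [10]. The symmetry constraint is shown here to replace this by $\Lambda$, without any independence assumption on the errors. A different non-local method, based on function values, is analyzed for convex functions with oscillating disturbances in [15].

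Several ideas are borrowed. Lemma 2.2 adapts to simplices a variance computation for random orthonormal bases [6]. The passage from sphere averages to ball averages is familiar from gradient-free optimization [5]. The spectral input comes from [13, 14, 16], and the Gaussian prior in the lower bound is classical, see [10]. The necessity part of Theorem 2.7 rests on a theorem of De Philippis and Rindler [3]. It is a large-scale counterpart of the known non-closability of the gradient for singular measures [1, 4].

**Outline.** Lemmas 2.1–2.3 describe the approximant conditionally on the sample mean and covariance. Theorem 2.4 is the finite-sample consistency theorem, and Corollary 2.5 applies it to the Newton step. Theorem 2.6 gives matching lower bounds, and Theorem 2.7 treats general sampling measures. Section 3 contains examples and Section 4 a discussion.

## 2 Analysis

After a translation, $x_0=0$. The letters $C,c$ denote positive universal constants that may change from line to line. Let $k\ge n+1$ and put
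$$m:=k-1,\qquad d:=k-n,\qquad \tau:=\sqrt{m/k}.$$
Note that $\max\{n/k,\,1/(d+1)\}\le\Lambda\le n/d$. Further, let

- $\bar z:=\frac1k\sum_jz_j$, $\eta:=\sqrt k\,\bar z$ and $y_j:=z_j-\bar z$,
- $S:=\sum_jy_jy_j^T$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$, which are almost surely positive, and orthonormal eigenvectors $u_1,\dots,u_n$,
- $X_j(v)$, for $v\in\mathbb R^n$, be the unique solution $X$ of $SX+XS=vy_j^T+y_jv^T$, which is symmetric,
- $\mathcal F$ be the $\sigma$-algebra generated by $(\eta,S)$.

Choose $Q\in\mathbb R^{k\times m}$ with orthonormal columns orthogonal to $(1,\dots,1)^T$. Its rows are $\tau v_j^T$, where the $v_j\in\mathbb R^m$ are unit vectors with $\langle v_i,v_j\rangle=-1/m$ for $i\ne j$. The matrix $Y:=(z_1,\dots,z_k)Q$ and the vector $\eta$ are independent and standard Gaussian, and $y_j=\tau Yv_j$, $S=YY^T$. By rotational invariance, conditionally on $\mathcal F$ one may write
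$$Y=Y_0O,\qquad Y_0:=S^{1/2}(I_n\;\,0),\qquad z_j=\bar z+\tau Y_0Ov_j, \tag{1}$$
with $O$ Haar distributed on the orthogonal group of $\mathbb R^m$. Expectations given $\mathcal F$ are averages over $O$.

The first observation is that this average cancels the inverse of $S$ exactly.

**Lemma 2.1 (Representation of the approximant).** *Let $\sigma=1$ and $\xi:=\nabla g$. Almost surely the minimizer in line 2 is unique, and*
$$W:=\hat H-H=\sum_jX_j(\xi(z_j)),\qquad \hat b-b=\frac1k\sum_j\xi(z_j)-\frac{W\eta}{\sqrt k}.$$
*If $g\in C_c^\infty$, then, with $w$ uniform on the unit ball of $\mathbb R^m$,*
$$\mathbb E[W\mid\mathcal F]=J:=\mathbb E_w\nabla^2g(\bar z+\tau Yw).$$

*Proof. i. Normal equations.* For symmetric $A$ one has
$$\sum_j\|Az_j+e\|^2=\operatorname{tr}(ASA)+k\|A\bar z+e\|^2. \tag{2}$$
This form is positive definite, which gives uniqueness. The pair $(W,\hat b-b)$ is the least-squares fit to the values $\xi(z_j)$. Stationarity in $e$ gives the second formula. Stationarity in $A$, together with $\sum_jy_j=0$, gives $SW+WS=\sum_j(\xi(z_j)y_j^T+y_j\xi(z_j)^T)$.

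*ii. Conditional mean.* Let $v$ be uniform on the unit sphere of $\mathbb R^m$. The divergence theorem gives $\mathbb E_v[F(v)v^T]=\frac1m\mathbb E_wDF(w)$ for smooth $F:\mathbb R^m\to\mathbb R^n$. Hence, by (1),
$$\mathbb E\Big[\sum_j\xi(z_j)y_j^T\,\Big|\,\mathcal F\Big]=k\tau\,\mathbb E_v[\xi(\bar z+\tau Y_0v)v^T]\,Y_0^T=\frac{k\tau^2}m\,JY_0Y_0^T=JS.$$
Here $Y_0$ may replace $Y$ in $J$, since the ball is rotationally invariant. As $J$ is symmetric, $\mathbb E[W\mid\mathcal F]$ solves $SX+XS=JS+SJ$, and so equals $J$. ∎

Given $\mathcal F$, the sample points are dependent. The next lemma shows that this costs at most a factor $3$ in the variance.

**Lemma 2.2 (Random simplices).** *Let $m\ge3$, and let $h$ be a square-integrable map from the unit sphere of $\mathbb R^m$ to a Euclidean space. Then*
$$\mathbb E\Big\|\sum_{j=1}^k\big(h(Ov_j)-\mathbb Eh(Ov_j)\big)\Big\|^2\le3k\,\mathbb E\|h(Ov_1)\|^2.$$

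*Proof.* Expand $h=\sum_ph_p$ in spherical harmonics, and let $P_p$ be the corresponding Gegenbauer polynomials with $P_p(1)=1$. By the Funk–Hecke formula [2, Chapter 2], the left side equals
$$k\sum_{p\ge1}\big(1+mP_p(-1/m)\big)\,\mathbb E\|h_p(Ov_1)\|^2.$$
The term $p=1$ vanishes. Laplace's formula [2, Chapter 2] reads $P_p(x)=\mathbb E(x+i\sqrt{1-x^2}\,\theta)^p$, where $\theta$ is a coordinate of a uniform unit vector in $\mathbb R^{m-1}$. For $p\ge2$ it implies $|P_p(x)|\le x^2+\frac{1-x^2}{m-1}$. Thus $m|P_p(-1/m)|\le(m+2)/m\le2$. ∎

The degeneracy of the sample will enter only through
$$T:=\sum_{i,l=1}^n\frac1{\lambda_i+\lambda_l}.$$

**Lemma 2.3 (Spectral sum).** *For $\delta\in(0,1)$ one has $\Pr(T>Cn\Lambda/\delta^2)\le\delta$. Moreover, $\Pr(T\ge cn\Lambda)\ge0.99$.*

*Proof.* Grouping the pairs by their larger index gives $\frac12\sum_ii/\lambda_i\le T\le2\sum_ii/\lambda_i$.

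*i. Upper bound.* Let $i\ge4$ and $p:=\lfloor i/2\rfloor$. Let $S'$ be the leading principal submatrix of $S$ of order $n-p$. By interlacing, at least $i-p$ eigenvalues of $S'$ are at most $\lambda_i$. The formula for the mean of an inverse Wishart matrix then gives
$$\mathbb E\frac i{\lambda_i}\le2\,\mathbb E\operatorname{tr}(S')^{-1}=\frac{2(n-p)}{d+p-2}\le\frac{12n}{d+i}.$$
Since $\sum_{i=1}^n(d+i)^{-1}\le\Lambda$, Markov's inequality controls the sum over $i\ge4$.

The remaining terms sum to at most $6/\lambda_1$. If $d\ge3$, then $\mathbb E\lambda_1^{-1}\le\mathbb E\operatorname{tr}S^{-1}=n/(d-2)\le Cn\Lambda$. If $d\le2$, then $\Lambda\ge1/3$ and $S\succeq AA^T$, where $A$ consists of the first $n$ columns of $Y$. A standard Gaussian $n\times n$ matrix satisfies $\Pr(\|A^{-1}\|\ge x)\le2.35\sqrt n/x$ [13, Theorem 3.3], which finishes this case.

*ii. Lower bound.* By [16, Theorem 1.6], see also [14], the $l$-th smallest singular value of a standard Gaussian $m\times m$ matrix exceeds $Cxl/\sqrt m$ with probability at most $e^{-cxl}$, for all $x>1$ and $l\le m$. Append $d-1$ Gaussian rows to $Y$, take a union bound over $l$, and use interlacing. With probability at least $0.99$, one gets $\lambda_i\le C(i+d)^2/m$ for all $i$, and therefore
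$$T\ge cm\sum_{i=1}^n\frac i{(i+d)^2}.$$
If $\Lambda\ge4$, the sum is at least $\sum_i(i+d)^{-1}-1\ge\Lambda-\log2-1\ge\Lambda/2$, and $m\ge n$. If $\Lambda<4$, the sum is at least $n^2/(2k^2)$, while $m\ge k/2$ and $\Lambda\le n/d\le e^4n/k$. ∎

Let $z\sim\mathcal N(0,I_n)$. The infinite-sample approximant $(H_\sigma,b_\sigma)$ minimizes $\mathbb E\|\sigma Az+e-\nabla f(\sigma z)\|^2$ over symmetric $A$ and $e\in\mathbb R^n$. It is given by
$$H_\sigma-H=\sigma^{-1}\mathbb E[\nabla g(\sigma z)z^T],\qquad b_\sigma-b=\mathbb E\nabla g(\sigma z).$$
Gaussian integration by parts turns these expressions into the symmetric matrix $\sigma^{-2}\mathbb E[g(\sigma z)(zz^T-I)]$ and the vector $\sigma^{-1}\mathbb E[g(\sigma z)z]$. If $|g|\le B$, Bessel's inequality therefore gives
$$\|H_\sigma-H\|_F\le\sqrt2B/\sigma^2,\qquad\|b_\sigma-b\|\le B/\sigma. \tag{3}$$

**Theorem 2.4 (Finite-sample consistency).** *Let $k\ge n+1$, $\sigma>0$ and $\delta\in(0,1)$. Let $f=r+g$, where*

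- *$r$ is any quadratic,*
- *$g\in C^1(\mathbb R^n)$ and $\mathbb E\|\nabla g(\sigma z)\|^4\le M^4$.*

*Then, with probability at least $1-\delta$,*
$$\|\hat H-H_\sigma\|_F\le\frac C{\delta^{3/2}}\,\frac M\sigma\sqrt\Lambda,\qquad\|\hat b-b_\sigma\|\le\frac C{\delta^{3/2}}\,M\sqrt{\frac{1+\Lambda}k}.$$
*Moreover, $\|H_\sigma-H\|_F\le M/\sigma$.*

**Remark 1.** The moment condition is weaker than the condition $\sup\|\nabla g\|\le M$ of [11]. The theorem applies to every $f\in C^1$ whose gradient has a fourth Gaussian moment, with $M$ the $L^4$-distance from $\nabla f$ to the gradients of quadratics.

*Proof. i. Reductions.* The last claim is Bessel's inequality. Truncating the values of $g$, multiplying by a cutoff and mollifying approximates $\nabla g$ in the Gaussian $L^4$-norm by gradients of $C_c^\infty$-functions. Along such an approximation, $(H_\sigma,b_\sigma)$ converges and $(\hat H,\hat b)$ converges in probability. So one may assume $g\in C_c^\infty$ and, by scaling, $\sigma=M=1$.

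Put $W_\infty:=H_\sigma-H$. The average of the $\xi(z_j)$ has variance at most $1/k$. By Lemma 2.1, and after rescaling $\delta$, it suffices to show that
$$\|W-W_\infty\|_F\le C\delta^{-3/2}\sqrt\Lambda,\qquad\|W\eta\|\le C\delta^{-3/2}\sqrt{1+\Lambda} \tag{4}$$
outside an event of probability $C\delta$.

Let $t:=Cn\Lambda/\delta^2$ be the threshold of Lemma 2.3. Define the event $G:=\{T\le t\}$ and the norm $\|A\|_\eta^2:=\|A\|_F^2+\|A\eta\|^2$. Both are $\mathcal F$-measurable.

Suppose $k\le4$. Least squares is an orthogonal projection, so (2) gives $\lambda_1\|W\|_F^2\le\sum_j\|\xi(z_j)\|^2$. With $1/\lambda_1\le2T$ and Cauchy–Schwarz, this yields $\mathbb E[1_G\|W\|_\eta^2]\le C/\delta^2$. Since $\Lambda\ge1/4$ and $\|W_\infty\|_F\le1$, (4) follows. From now on, $m\ge4$.

*ii. Reduction to one sample point.* Write $X:=X_1$ and $y:=y_1$, and consider the random positive semidefinite quadratic form
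$$K(v):=1_G\|X(v)\|_\eta^2 .$$
Given $\mathcal F$, the summand $X_j(\xi(z_j))$ is a function of $Ov_j$, and this function does not depend on $j$. Lemmas 2.1 and 2.2 therefore give
$$\mathbb E[1_G\|W-J\|_\eta^2]\le3k\,\mathbb EK(\xi(z_1)). \tag{5}$$

The value $K(v)$ is unchanged if one orthogonal map is applied to $v$ and to all $z_j$. Hence the form $\mathbb E[K\mid z_1]$ is invariant under all orthogonal maps fixing $z_1$. It thus has the eigenvector $z_1$, and it is scalar on $z_1^\perp$. For $n\ge2$, that scalar is at most its trace divided by $n-1$. Since $\xi(z_1)$ depends on $z_1$ only, Cauchy–Schwarz and $\mathbb E\|\xi(z_1)\|^4\le1$ give, for every $n$,
$$\mathbb EK(\xi(z_1))\le\big\|K(z_1/\|z_1\|)\big\|_{L^2}+\tfrac2n\|\operatorname{tr}K\|_{L^2}.$$
Further,
$$K(z_1/\|z_1\|)\le\tfrac4nK(z_1)+1_{\{\|z_1\|^2<n/4\}}\operatorname{tr}K,$$
and the event in the indicator has probability at most $e^{-cn}$. By Hölder's inequality and $z_1=y+\bar z$,
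$$\mathbb EK(\xi(z_1))\le\frac Cn\Big(\|\operatorname{tr}K\|_{L^4}+\|K(y)\|_{L^2}+\|K(\bar z)\|_{L^2}\Big). \tag{6}$$
The right side no longer involves $g$.

*iii. Moments of $K$.* Let superscripts denote coordinates in the basis $(u_i)$. Then
$$X(v)^{il}=\frac{v^iy^l+y^iv^l}{\lambda_i+\lambda_l},\qquad y^l=\tau\sqrt{\lambda_l}\,\omega_l.$$
By (1), given $\mathcal F$, each $\omega_l$ is a coordinate of a uniform unit vector in $\mathbb R^m$. In particular, $\mathbb E[\omega_l^8\mid\mathcal F]\le C/k^4$. One has
$$D:=\sum_a\|X(u_a)\|_F^2\le4\sum_{i,l}\frac{\omega_l^2}{\lambda_i+\lambda_l},\qquad\|X(y)\|_F\le\sum_l\omega_l^2,$$
where the second bound uses $2\sqrt{\lambda_i\lambda_l}\le\lambda_i+\lambda_l$. Minkowski's inequality, applied given $\mathcal F$, shows that $1_GD$ has $L^4$-norm at most $Ct/k$ and that $\|X(y)\|_F$ has $L^4$-norm at most $Cn/k$.

The objects $X$, $y$ and $G$ depend only on $Y$, so they are independent of $\eta$. A fixed positive semidefinite quadratic form in $\eta$ has $L^4$-norm at most $C$ times its trace. The forms $\sum_a\|X(u_a)\eta\|^2$ and $\|X(\eta)\|_F^2$ have trace $D$, and $\|X(y)\eta\|^2$ has trace $\|X(y)\|_F^2$. Consequently,
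$$\|\operatorname{tr}K\|_{L^4}\le\frac{Ct}k,\qquad\|K(y)\|_{L^2}\le\frac{Cn^2}{k^2},$$
$$\|K(\bar z)\|_{L^2}\le\frac1k\Big\|1_G\|X(\eta)\|_F^2\Big\|_{L^4}\Big\|1+\|\eta\|^2\Big\|_{L^4}\le\frac{Ct}k.$$
Inserting these bounds into (6) and (5) gives
$$\mathbb E[1_G\|W-J\|_\eta^2]\le C\Big(\frac tn+\frac nk\Big)\le\frac{C\Lambda}{\delta^2}. \tag{7}$$

*iv. Variance of $J$.* In polar coordinates, $J=\mathbb E_\rho J_\rho$ with $J_\rho:=\mathbb E_vD\xi(\bar z+\tau\rho Yv)$. Here $v$ is uniform on the sphere, and $\rho\in(0,1)$ satisfies $\mathbb E\rho^{-\beta}=m/(m-\beta)$ for $\beta<m$. Fix $\rho$ and put
$$s^2:=1/k+\tau^2\rho^2\in[\rho^2,1],\qquad a:=1/(ks^2)\ge1/k,\qquad\phi:=\xi(s\,\cdot).$$
The density $L_s$ of $\mathcal N(0,s^2I)$ relative to $\mathcal N(0,I)$ is at most $s^{-n}$. Hence $\mathbb E\|\phi(z)\|^2\le s^{-n/2}$.

For fixed unit vectors $v,v'$, the vectors $(\bar z+\tau\rho Yv)/s$ and $(\bar z+\tau\rho Yv')/s$ are standard Gaussian with cross-covariance $\gamma I$, where $\gamma:=a+(1-a)\theta$ and $\theta:=\langle v,v'\rangle$. Let $\phi_p$ be the Hermite component of $\phi$ of degree $p$. Then $D\phi_p$ has Hermite degree $p-1$, and $\mathbb E\|D\phi_p\|_F^2=p\,\mathbb E\|\phi_p\|^2$. Mehler's formula, with $v,v'$ independent and uniform, gives
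$$\mathbb E\|J_\rho-\mathbb EJ_\rho\|_F^2=s^{-2}\sum_{p\ge2}p\,\mathbb E[\gamma^{p-1}]\;\mathbb E\|\phi_p(z)\|^2.$$
For $p=2$ the coefficient $p\,\mathbb E\gamma^{p-1}$ equals $2a$. For $p\ge3$,
$$p|\gamma|^{p-1}\le\frac{3\gamma^2}{1-|\gamma|}\le\frac{6(a+\theta^2)}{(1-a)(1-\theta^2)},$$
because $\gamma^2\le a+\theta^2$ and $1-|\gamma|\ge(1-a)(1-|\theta|)$. Since $\theta^2\sim\mathrm{Beta}(\frac12,\frac{m-1}2)$, one has $\mathbb E\frac{\theta^2}{1-\theta^2}=\frac1{m-3}\le5a$ and $\mathbb E\frac1{1-\theta^2}\le2$. All coefficients are thus at most $42a/(1-a)=42/(m\rho^2)$.

By Minkowski's inequality and $2+n/4\le3m/4$,
$$\big(\mathbb E\|J-\mathbb EJ\|_F^2\big)^{1/2}\le\frac C{\sqrt m}\,\mathbb E\rho^{-2-n/4}\le\frac C{\sqrt k}. \tag{8}$$

*v. Mean of $J$.* Integration by parts gives $\mathbb EJ_\rho=\mathbb E[\xi(z)z^Th(z)]$, where $h:=s^{-2}L_s\le s^{-n-2}$. The function $h$ is radial, and $\mathbb E[(z^i)^2h(z)]=1$ for each standard coordinate $z^i$. The functions $z^i(h(z)-1)$ are therefore orthogonal, with squared norms $\mathbb E[(z^i)^2h^2]-1\le\rho^{-n-2}-1$. By Bessel's inequality,
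$$\|\mathbb EJ_\rho-W_\infty\|_F^2\le\rho^{-n-2}-1 .$$
With $\beta:=n/2+1\le3m/4$, Cauchy–Schwarz gives
$$\|\mathbb EJ-W_\infty\|_F\le\sqrt{(\mathbb E\rho^{-\beta}-1)(\mathbb E\rho^{-\beta}+1)}\le C\sqrt{n/k}. \tag{9}$$

*vi. Conclusion.* By (8) and (9), $\mathbb E\|J-W_\infty\|_F\le C\sqrt\Lambda$ and
$$\mathbb E\|J\eta\|\le\|\mathbb EJ\|_F+\mathbb E\big[\|J-\mathbb EJ\|_F\|\eta\|\big]\le C.$$
Markov's inequality, applied to these two bounds and to (7), together with $\Pr(G^c)\le\delta$, proves (4). ∎

As both coefficients are controlled, so is the search direction.

**Corollary 2.5 (Accuracy of the non-local Newton step).** *Let $H\succeq\mu I$ with $\mu>0$, and let $x^*$ minimize $r$. Assume $|g|\le B$ and $\|\nabla g\|\le M$, and put $\kappa:=C\delta^{-3/2}M\sqrt{1+\Lambda}/\mu$. If $k\ge n+1$ and $\sigma\ge\kappa$, then with probability at least $1-\delta$ one has $\hat H\succeq\mu I/2$ and*
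$$\|x_1-x^*\|\le\kappa\Big(\frac1{\sqrt k}+\frac{\|x_0-x^*\|}\sigma\Big)+\frac{2B}{\mu\sigma}.$$

*Proof.* Theorem 2.4 and (3) give $\|\hat H-H\|_F\le\mu\kappa/(2\sigma)\le\mu/2$ and $\|\hat b-b\|\le\mu\kappa/(2\sqrt k)+B/\sigma$. Now use $\hat H(x_1-x^*)=(\hat H-H)(x_0-x^*)-(\hat b-b)$. ∎

The next result shows that both rates, including the logarithm, are optimal for all $n$ and $k$.

**Theorem 2.6 (Optimality).** *Let $k\ge n+1$ and $\sigma,M,B>0$. Let $(\tilde H,\tilde b)$ be any, possibly randomized, estimator based on $(z_j,\nabla f(\sigma z_j))_{j\le k}$. Then there are a quadratic $r$ and $g\in C_c^\infty$, with $|g|\le B$ and $\mathbb E\|\nabla g(\sigma z)\|^4\le M^4$, such that with probability at least $1/2$*
$$\|\tilde H-H\|_F\ge c\,\frac M\sigma\sqrt\Lambda\qquad\text{and}\qquad\|\tilde b-b\|\ge cM\sqrt{\frac{1+\Lambda}k}.$$
*If $k\le e^n$, one can also require $\sup\|\nabla g\|\le M$.*

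**Remark 2.**

i. Since $B$ is arbitrary, (3) gives the same lower bounds for the targets $H_\sigma$ and $b_\sigma$.

ii. The additional error $M/\sigma$ for the target $H$ is unavoidable for any method that evaluates $f$ or its derivatives only within a radius $R$ of order $\sigma\sqrt n$. Let $g(x):=M\|x\|^2/(2R)$ for $\|x\|\le R$ and $g(x):=M\|x\|-MR/2$ otherwise. The two objectives $\pm(g-M\|x\|^2/(2R))$ vanish on the ball, but their Hessians $H$ are at Frobenius distance $2M\sqrt n/R$.

*Proof.* By scaling, let $\sigma=M=1$. Put $\nu^2:=1/(100n)$. A Gaussian vector $V$ with arbitrary mean and covariance of trace $v>0$ satisfies
$$\Pr(\|V\|^2\le\theta v)\le e\,\mathbb Ee^{-\|V\|^2/(\theta v)}\le e\,(1+2/\theta)^{-1/2}\le0.01 \tag{10}$$
for a small universal $\theta>0$.

*i. Independent Gaussian errors.* Suppose first that the observations are $Hz_j+b+\zeta_j$, with independent $\zeta_j\sim\mathcal N(0,\nu^2I)$. Give $(H,b)$ a centered isotropic Gaussian prior. The posterior is Gaussian, and its covariance depends only on the $z_j$. As the prior variance grows, this covariance converges to that of a pair $(A,e)$ with density proportional to $\exp(-\sum_j\|Az_j+e\|^2/(2\nu^2))$.

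Consider the orthonormal basis of symmetric matrices formed by $u_iu_i^T$ and $(u_iu_l^T+u_lu_i^T)/\sqrt2$ for $i<l$. By (2), the coordinates of $A$ in this basis are independent with variances $2\nu^2/(\lambda_i+\lambda_l)$. Moreover, $e+A\bar z\sim\mathcal N(0,\nu^2I/k)$ is independent of $A$. For fixed sample points, let $\Gamma:=\mathbb EA^2$, which depends only on $S$. Then
$$\mathbb E\|A\|_F^2=\operatorname{tr}\Gamma\ge\nu^2T,\qquad\mathbb E\|e\|^2=\frac{\nu^2n+\eta^T\Gamma\eta}k.$$
By Lemma 2.3 and by (10) for $\Gamma^{1/2}\eta$, these quantities are at least $c\Lambda$ and $c(1+\Lambda)/k$ with probability at least $0.98$. For a sufficiently large prior variance, the two posterior covariance traces obey such bounds with probability at least $0.97$.

Given the data and the estimator's own randomness, both estimation errors are Gaussian with the posterior covariances. Two more applications of (10) give both claimed inequalities with probability at least $0.95$.

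*ii. Imitating these errors by a disturbance.* Choose

- finitely many disjoint closed cubes $Q_a$ such that the $z_j$ lie in $k$ distinct cubes with probability at least $0.99$,
- smooth cutoffs $0\le\chi_a\le1$ with disjoint compact supports and $\chi_a=1$ near $Q_a$,
- a smooth $1$-periodic $\psi$ with $|\psi|,|\psi'|\le1$ and $|\psi'|=1$ on a fraction at least $1-1/(100k)$ of a period.

With independent $\zeta'_a\sim\mathcal N(0,\nu^2I)$ and $U_a$ uniform on $[0,1]$, set
$$g(x):=\varepsilon\sum_a\chi_a(x)\,\psi\big(\langle\zeta_a',x\rangle/\varepsilon+U_a\big).$$
For small deterministic $\varepsilon>0$, one has $|g|\le B$, and $\|\nabla g\|\le\|\zeta_a'\|+1/10$ on the support of $\chi_a$.

Fix sample points in distinct cubes $Q_{a(j)}$. Then $\nabla g(z_j)=\psi'(U'_j)\zeta'_{a(j)}$, where the phases $U'_j$ are independent, uniform modulo $1$, and independent of all $\zeta_a'$. Gaussian vectors are symmetric, so the data can be coupled to agree with those of step i with probability at least $0.98$.

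The average of $\mathbb E_z\|\nabla g(z)\|^4$ over $g$ is at most $((3^{1/4}+1)/10)^4<0.01$. So $g$ satisfies the moment condition with probability at least $0.99$. If $k\le e^n$, delete the summands with $\|\zeta_a'\|>9/10$. This ensures $\sup\|\nabla g\|\le1$ and changes the data with probability at most $k\Pr(\|z\|^2>81n)<0.01$.

With probability above $0.9$, therefore, $g$ is admissible and both inequalities hold. Fubini's theorem provides a fixed pair $(r,g)$. ∎

The analysis ends in the setting of [11, Theorem 2.2]. Let $P$ be any probability measure with second moments, let $P_\sigma$ be its image under $z\mapsto\sigma z$, and let $\|\nabla g\|\le M$. Let $q_\sigma$ be a quadratic minimizing $\|\nabla q-\nabla f\|_{L^2(P_\sigma)}$. Then $\nabla(q_\sigma-r)$ is the orthogonal projection of $\nabla g$ onto the gradients of quadratics, so
$$\|\nabla(q_\sigma-r)\|_{L^2(P_\sigma)}\le M. \tag{11}$$
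This already contains [11, Theorem 2.2]: if $\nabla(q^*-r)(x)=Ax+e$, then $q^*$ is suboptimal once $\sigma\|Az\|_{L^2(P)}>M+\|e\|$.

To recover the linear term as well, one wants the left side of (11) to tend to zero. Linear disturbances must then be excluded, since they cannot be told apart from $r$. The remaining obstruction lies in $P$.

**Theorem 2.7 (Necessary and sufficient condition for full consistency).** *The following are equivalent, with limits taken as $\sigma\to\infty$.*

*(a) $P$ is absolutely continuous with respect to Lebesgue measure.*

*(b) $\|\nabla(q_\sigma-r)\|_{L^2(P_\sigma)}\to0$ for every $g\in C^1$ with bounded gradient and $g(x)=o(\|x\|)$ at infinity.*

*(c) $\int\nabla g\,dP_\sigma\to0$ for every bounded $g\in C^\infty$ with bounded gradient.*

**Remark 3.** Let $P$ be centered with invertible covariance, and let $H$ be positive definite. Then $\nabla^2q_\sigma\to H$ by (11), and $\nabla q_\sigma(0)-b=\int\nabla g\,dP_\sigma$. So the Newton step tends to the minimizer of $r$, for all bounded disturbances with bounded gradient, exactly when $P$ has a density. Sampling from a sphere, for instance, does not have this property.

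*Proof. i. (a) implies (b).* The functions $g(\sigma\,\cdot)/\sigma$ tend to zero locally uniformly and have uniformly bounded gradients. Hence $(\nabla g)(\sigma\,\cdot)\to0$ weak-$*$ in $L^\infty(\mathbb R^n)$. By (a), $\int\langle\nabla g(\sigma z),Az+e\rangle\,P(dz)\to0$ for all $A$ and $e$. The projection onto a fixed finite-dimensional space of such fields in $L^2(P)$ thus tends to zero.

*ii. (b) implies (c).* Constant fields are gradients of quadratics, so $\int\nabla g\,dP_\sigma=\int\nabla(q_\sigma-r)\,dP_\sigma$.

*iii. (c) implies an interpolation inequality.* Taking $g\in C_c^\infty$ with $\nabla g(0)\ne0$ shows $P(\{0\})=0$. Fix $L>1$ and $\Omega:=\{1/L<\|z\|<L\}$. The claim is that for each $\varepsilon>0$ there is $C_\varepsilon$ with
$$\Big\|\int\nabla u\,dP\Big\|\le\varepsilon\|\nabla u\|_\infty+C_\varepsilon\|u\|_\infty\qquad\text{for all }u\in C_c^\infty(\Omega). \tag{12}$$
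Otherwise there are $u_j\in C_c^\infty(\Omega)$ with $\|\nabla u_j\|_\infty=1$, $\|\int\nabla u_j\,dP\|>\varepsilon$ and $\sigma_j:=1/\|u_j\|_\infty\to\infty$. Pass to a subsequence with $\sigma_{j+1}\ge jL^2\sigma_j$, and set
$$g:=\sum_j\sigma_ju_j(\cdot/\sigma_j).$$
The supports are disjoint and locally finite, so $g$ is smooth, $|g|\le1$ and $\|\nabla g\|\le1$. One has $\nabla g(\sigma_jz)=\nabla u_j(z)$ unless $\|z\|\le L\sigma_{j-1}/\sigma_j$ or $\|z\|\ge\sigma_{j+1}/(L\sigma_j)$. The $P$-measure of this exceptional set tends to zero, which contradicts (c).

*iv. The inequality implies (a).* Apply the Hahn–Banach and Riesz theorems to (12) on the space of pairs $(\nabla u,u)$. For each $i$, this gives an $\mathbb R^n$-valued measure $R_i$ on $\Omega$ of total variation at most $\varepsilon$, and a finite signed measure $\pi_i$, with
$$\int\partial_iu\,dP=\int\nabla u\cdot dR_i+\int u\,d\pi_i .$$
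Let $R$ have the rows $R_i$. The row-wise divergence of the matrix-valued measure $N:=I_nP-R$ on $\Omega$ is then a finite measure. For such measures, [3, Corollary 1.13] states that $dN/d|N|$ has rank at most $n-1$ almost everywhere with respect to the singular part of $|N|$.

Let $P^s$ be the singular part of $P$ on $\Omega$, and write $R=FP^s+R'$ with $R'\perp P^s$. The part of $N$ that is absolutely continuous with respect to $P^s$ is $(I_n-F)P^s$. Hence, $P^s$-almost everywhere, $I_n-F$ is not invertible, and so $\|F\|_F\ge1$. It follows that $P^s(\Omega)\le|R|(\Omega)\le n\varepsilon$. Let $\varepsilon\to0$ and then $L\to\infty$. ∎

## 3 Examples

### 3.1 The smallest sample size

Let $k=n+1$ with $n\ge2$, and let $\|\nabla g\|\le M$. Applying (11) to the empirical measure gives $\|\hat H-H\|_F\le(M/\sigma)\sqrt{k/\lambda_1}$, where $\lambda_1$ is typically of order $1/n$.

One could also drop the symmetry constraint in line 2. Already for independent $\mathcal N(0,M^2I/n)$ errors, the conditional mean squared error is then $(M/\sigma)^2\operatorname{tr}S^{-1}$. Symmetrizing afterwards at most halves it. The resulting orders at fixed confidence are as follows.

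| Estimate | Hessian error in units of $M/\sigma$ |
|---|---|
| Line 2, bounded by (11) | $n$ |
| Unconstrained regression, then symmetrized | $\sqrt n$ |
| Line 2, bounded by Theorem 2.4 | $\sqrt{\log n}$ |
| Lower bound for all estimators, Theorem 2.6 | $\sqrt{\log n}$ |

### 3.2 A Rastrigin-type objective

Let $f(x)=\frac12x^THx-a\sum_i\cos(sx_i)$ with $H\succeq\mu I$ and $a,s>0$. The global minimizer is $0$, and one can take $B=an$ and $M=as\sqrt n$. For $H=\mu I$ and large $as^2/\mu$, there are local minimizers at distance of order $as\sqrt n/\mu$ from $0$.

From any starting point and for all sufficiently large $\sigma$, Corollary 2.5 gives, with probability $0.99$,
$$\|x_1\|\le C\,\frac{as}\mu\sqrt{\frac{n(1+\Lambda)}k}.$$
For the sample sizes $k=3n/2$ and $k=3n$ used in the experiments of [11], this is $O(as/\mu)$, independently of the dimension and of the largest eigenvalue of $H$. For $k=n+1$ it is $O(as\sqrt{\log n}/\mu)$.

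## 4 Discussion and Future Work

The qualitative, infinite-sample theorem of [11] has been replaced by error bounds for both coefficients of the approximant. They hold for every Gaussian sample large enough to determine a quadratic, and they are optimal in $n$, $k$, $\sigma$ and $M$. For infinitely many samples, the measures that recover the whole quadratic have been characterized.

The lower bound of Theorem 2.6 concerns gradients at independent Gaussian points. Other designs can avoid the logarithm: for a regular simplex with empirical covariance $I$, (11) bounds the Hessian error by $M/\sigma$. Also, the results locate the minimizer of $r$, which in general is only within $2\sqrt{B/\mu}$ of the global minimizers of $f$. Questions left open include

- the optimal dependence on $\delta$ as a function of $k-n$;
- whether the rate $\Lambda$ persists for sampling measures that are not rotationally invariant;
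- corresponding bounds when gradients from earlier, adaptively placed iterations are reused.
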